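# Inferring monotone Boolean networks from dependent data via low-order correlations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The inputs of a monotone Boolean function can be recognized by their correlation with its output, provided that all variables are independent. In a regulatory network they are not independent. Correlations can then be spurious or cancel exactly, and the general remedy is an exhaustive search through all sets of $k$ out of $n$ possible regulators.

**Results:** We remove the independence assumption. For a monotone function with at most $k$ relevant variables, and any distribution that gives every state positive probability, conditional correlations of order at most $\lceil k/3\rceil$ identify the relevant variables. Order one suffices in general exactly when $k\le4$. We determine the optimal order for $k\le10$ and show that it exceeds $k/7$ for large $k$. For fixed $k$, a monotone network whose nodes flip independently, at rates bounded away from $0$ and $1/2$, can be reconstructed with high probability from one exactly observed trajectory of length $O(\log n)$. The running time is $O(n^{\lceil k/3\rceil+1}\log n)$, or $n^{0.27k+O(1)}$ with fast matrix multiplication. Exhaustive search examines of the order of $n^{k+1}$ candidates.

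## 1 INTRODUCTION

In a Boolean model of gene regulation, every gene is on or off, and its next state is a function of a few regulators (Kauffman, 1969). Logarithmically many uniformly random transitions determine such a network (Akutsu *et al.*, 1999). Finding it is more expensive. With $n$ genes and in-degree $k$, the best fit extension algorithm considers $\binom nk$ sets of regulators for each gene (Lähdesmäki *et al.*, 2003).

Many regulators act on a given target only as activators or only as repressors, which makes the update function monotone. Maucher *et al.* (2011, Theorem 1) proved that, under a product distribution, a variable of a monotone function is relevant exactly when it is correlated with the output. Related spectral methods are due to Mossel *et al.* (2003), Schober *et al.* (2011) and Maucher *et al.* (2014). Independence is a serious restriction, however, since two genes with a common regulator can be dependent after a single time step. Maucher *et al.* (2011) noted that dependent examples fall outside their theorem and examined the effect experimentally.

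Later guarantees rely on other properties of the data. Under the uniform distribution, arbitrary functions of $k$ variables can be learned in time about $n^{0.6k}$, or $n^{0.8k}$ with noisy outputs (Valiant, 2015). Chandrasekaran and Klivans (2025) obtain polynomial time under Markov random fields with randomly perturbed external fields, by first learning the dependency graph. Chandrasekaran *et al.* (2026) approximate monotone functions under high-temperature Ising models. Results for time series use random walks or single-site updates (Cornacchia *et al.*, 2026; Gaitonde *et al.*, 2024), or linear update probabilities (Katselis *et al.*, 2016).

Our approach needs no model of the dependence. We show that every monotone function of $k$ variables agrees in sign with some non-zero polynomial of degree at most $\lceil k/3\rceil$ wherever that polynomial does not vanish. No positive distribution can cancel the correlation with such a polynomial. For finite samples, we require that each pattern of the relevant variables retains some probability, given the other variables and the past. We know of no earlier published bound that improves on the exponent of exhaustive search by a constant factor in this generality.

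Section 2 proves the correlation criterion and derives the algorithms. Section 3 examines how far the order of the correlations can be lowered.

## 2 METHODS—CORRELATION WITHOUT INDEPENDENCE

*Relevance and monotonicity:* a variable is relevant for $f:\{0,1\}^n\to\{0,1\}$ if changing it alone changes $f$ at some point. We write $\mathrm{rel}(f)$ for the set of relevant variables. Following Maucher *et al.* (2011), we call $f$ *monotone* if it is non-decreasing or non-increasing in each variable. Such functions are also called unate. Fixing variables preserves monotonicity. Throughout, $F=2f-1$, $k\ge1$ and $n\ge2$.

*Polynomials:* for $S\subseteq[n]=\{1,\dots,n\}$, let $x_S$ be the subvector of $x$ indexed by $S$. The number of ones in $x$ is its *level* $|x|$. The functions
$$\chi_T(x)=\prod_{i\in T}(2x_i-1),\qquad |T|\le d,$$
span the real polynomials of degree at most $d$ on the cube.

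*Weak degree:* a polynomial $p$ *weakly represents* $f$ if it is not identically zero on the cube and $p(x)F(x)\ge0$ for all $x$. The least degree of such a polynomial is the weak degree of $f$, a notion due to Aspnes *et al.* (1994). Let $w(k)$ be the largest weak degree of a monotone function of at most $k$ variables.

*Sufficient sets:* a distribution is *positive* if every state has positive probability. Given $f$ and a random state $X$, we call a set $S$ *$d$-sufficient* if
$$\mathrm{Cov}\big(\chi_T(X),f(X)\mid X_S=a\big)=0$$
for all $T\subseteq[n]\setminus S$ with $|T|\le d$ and all $a$ of positive probability. Bresler (2015) and Hamilton *et al.* (2017) use conditional tests of this kind for Markov random fields.

**THEOREM 1.** *Let $f$ be monotone with at most $k$ relevant variables, and let $X$ have any positive distribution. Let $d\ge\lceil k/3\rceil$ or, more generally, $d\ge w(k)$. Then a set $S$ is $d$-sufficient if and only if $\mathrm{rel}(f)\subseteq S$. In particular, a variable is relevant if and only if it belongs to every $d$-sufficient set.*

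PROOF. Lemma 1 below gives $w(k)\le\lceil k/3\rceil$, so assume $d\ge w(k)$. If $\mathrm{rel}(f)\subseteq S$, then $f(X)$ is constant given $X_S$, and all the covariances vanish.

Otherwise, choose $a$ such that $f$ is not constant on the subcube $x_S=a$. This restriction has a weak representation $p$ of degree at most $d$ in the variables $\mathrm{rel}(f)\setminus S$. By positivity, $\mu=E[f(X)\mid X_S=a]$ lies strictly between $0$ and $1$. Hence $f-\mu$ has the sign of $F$, and
$$\begin{aligned}\mathrm{Cov}(p(X),f(X)\mid X_S=a)&=E[\,p(X)(f(X)-\mu)\mid X_S=a]\\&\ge\min(\mu,1-\mu)\,E[\,|p(X)|\mid X_S=a]>0.\end{aligned}$$
Expanding $p$ yields a set $T\subseteq\mathrm{rel}(f)\setminus S$ with $|T|\le d$ and non-zero covariance. ■

**LEMMA 1.** *Let $d\ge1$. If $k\le3d$, or if $d$ is odd and $k\le3d+1$, then $w(k)\le d$.*

PROOF. The hypothesis persists when $k$ is decreased, so consider a monotone $f$ on $\{0,1\}^k$. Replacing $x_i$ by $1-x_i$ preserves degrees, so we may assume that $f$ is non-decreasing.

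If $f=1$ at a point whose set $A$ of ones has size at most $d$, then $\prod_{i\in A}x_i$ weakly represents $f$. If $f=0$ at a point whose set $B$ of zeros has size at most $d$, then $-\prod_{i\in B}(1-x_i)$ does.

In the remaining case, $f(x)=0$ for $|x|\le d$ and $f(x)=1$ for $|x|\ge k-d$. Let $d'$ be the largest odd integer not exceeding $d$. The hypothesis says that $d+d'+1\ge k-d$. The polynomial
$$p(x)=\prod_{j=1}^{d'}\big(|x|-d-j\big)$$
is negative for $|x|\le d$, zero for $d<|x|\le d+d'$, and positive for $|x|\ge d+d'+1$. It therefore weakly represents $f$. ■

Theorem 1 applies in particular to $S=\emptyset$, so a search can start without any known regulator. Irrelevant variables may also show non-zero correlations, and the algorithm below has to cope with them.

*Dependent and noisy examples:* let $R=\mathrm{rel}(f)$. We observe pairs $(X^{(t)},Y^{(t)})\in\{0,1\}^n\times\{-1,1\}$ for $t=1,\dots,m$. For known numbers $0<\beta\le2^{-k}$ and $0<\rho_0\le1$, we assume the following.

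**(A1)** For every $t$ and every $b\in\{0,1\}^R$,
$$P\big[X_R^{(t)}=b\mid X^{(1)},\dots,X^{(t-1)},X^{(t)}_{[n]\setminus R}\big]\ge\beta .$$

**(A2)** There is an unknown $\rho\in[\rho_0,1]$ such that, for every $t$,
$$E\big[Y^{(t)}\mid X^{(1)},\dots,X^{(t)},Y^{(1)},\dots,Y^{(t-1)}\big]=\rho F(X^{(t)}).$$

Condition (A1) is a quantitative form of positivity for the relevant variables. Condition (A2) says that outputs are flipped with probability $(1-\rho)/2$. The examples need not be independent or identically distributed.

*The Azuma–Hoeffding bound (Azuma, 1967):* martingale differences $Z_t$ with $|Z_t|\le c$ satisfy
$$P\Big[\Big|\frac1m\sum_{t=1}^mZ_t\Big|\ge\epsilon\Big]\le2\exp\Big(-\frac{m\epsilon^2}{2c^2}\Big).$$

*Correlating residuals:* write $\hat E$ for the average over the examples. Put $\tau=\rho_0\beta^3/8$, fix $0<\alpha\le\tau$, and let $N=\lfloor4/\alpha^2\rfloor+1$. Let $\Theta$ consist of $1$ and the multiples of $\alpha/2$ in $(0,1]$. For a set $S$, a pattern $a\in\{0,1\}^S$ and a function $g$, define
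$$c(T)=\hat E\big[1_{X_S=a}\,(Y-g(X))\,\chi_T(X)\big],\qquad \mathrm{score}(S)=\sum_{a\in\{0,1\}^S}\big|\hat E[1_{X_S=a}Y]\big| .$$

A *search* ranges over the sets $T\subseteq[n]\setminus S$ with $|T|\le d$. It returns either a set with $|c(T)|\ge\alpha$ or "none". The answer "none" is allowed only if $|c(T)|<\tau$ for all these sets. Computing every $c(T)$ is one way to perform a search.

Algorithm 1 fits a bounded function $g$ to the output and keeps the variables it uses as candidates. The operation $\mathrm{clip}_\theta$ truncates values to $[-\theta,\theta]$. Such truncated updates are a known device (Feldman, 2012; Trevisan *et al.*, 2009).

**Algorithm 1** Finding the relevant variables from dependent examples

```
Input: m examples; parameters k, d, β, ρ0, α
Output: estimate of rel(f)
  𝒮 ← {∅}
  for j = 0,…,k−1 and every S ∈ 𝒮 with |S| = j do
    for every a ∈ {0,1}^S and θ ∈ Θ do
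      g ← 0
      repeat at most N times
        T ← search(S, a, g)
        if T = "none" then leave the repeat loop
        add S ∪ {i} to 𝒮 for every i ∈ T
        g ← clip_θ( g + (α/2)·sign(c(T))·χ_T )
      end repeat
    end for
  end for
  return a smallest S ∈ 𝒮 whose score is within ρ0·β/2
         of the largest score in 𝒮
```

**THEOREM 2.** *Let $f$ be monotone with at most $k$ relevant variables, assume (A1) and (A2), and let $w(k)\le d\le3k$ and $0<\delta<1$. There is an absolute constant $C$ such that, if*
$$m\ge Ck\alpha^{-4}\log(n/\delta),$$
*then with probability at least $1-\delta$ Algorithm 1 returns $R=\mathrm{rel}(f)$, and $F(b)=\mathrm{sign}\,\hat E[1_{X_R=b}Y]$ for all $b\in\{0,1\}^R$. If each search computes every $c(T)$, the running time is $\alpha^{-O(k)}n^dm$.*

With $\alpha=\tau$ and $d=\lceil k/3\rceil$, this gives $O(k\rho_0^{-4}\beta^{-12}\log(n/\delta))$ examples and time $(\rho_0\beta)^{-O(k)}n^{\lceil k/3\rceil}m$.

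PROOF. *Concentration.* Let $\mathcal U$ be the class of functions that depend only on variables outside $R$ and have one of two forms:

- $\theta\pm g$, where $\theta\in\Theta$ and $g$ arises from $0$ by at most $N$ updates $g\leftarrow\mathrm{clip}_\theta(g\pm\frac\alpha2\chi_T)$ with $|T|\le d$;
- a $\{0,1\}$-valued function of at most $k$ variables.

This class does not depend on the data, and its members take values in $[0,2]$. Since $2^k\le1/\alpha$,
$$\log|\mathcal U|=O(Nd\log n+k\log n+2^k)=O(k\alpha^{-2}\log n).$$
We claim that, with probability at least $1-\delta$,
$$\big|\hat E[1_{X_S=a}(Y-\rho F(X))\chi_T(X)]\big|\le\alpha/4\quad\text{for all }|S|\le k,\ a,\ |T|\le d,\tag{1}$$
$$\hat E[1_{X_R=b}\,u(X)]\ge\beta\,\hat E[u(X)]-\tau\quad\text{for all }b\text{ and all }u\in\mathcal U.\tag{2}$$

By (A2), the terms in (1) are martingale differences bounded by $2$. For (2), let $\pi_t\ge\beta$ be the conditional probability in (A1). The terms $u(X^{(t)})(1_{X^{(t)}_R=b}-\pi_t)$ are martingale differences bounded by $2$, because $u$ ignores the variables in $R$. If their average is at least $-\tau$, then (2) holds. Each individual inequality thus fails with probability at most $2\exp(-m\alpha^2/128)$, and a union bound proves the claim.

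Assume (1) and (2) from now on. Lemma 2 below, applied repeatedly from $S=\emptyset$, shows that $R\in\mathcal S$.

*Selection.* Let $\mathrm{err}(S)$ be the least fraction of examples on which a $\pm1$-valued function of $X_S$ differs from $F(X)$. Then
$$\sum_a\big|\hat E[1_{X_S=a}F(X)]\big|=1-2\,\mathrm{err}(S).$$
By (1) with $T=\emptyset$, every $S\in\mathcal S$ satisfies
$$\big|\mathrm{score}(S)-\rho(1-2\,\mathrm{err}(S))\big|\le2^k\alpha/4\le\rho_0\beta/32.\tag{3}$$

If $S\supseteq R$, then $\mathrm{err}(S)=0$. If there is an $i\in R\setminus S$, choose $b,b'\in\{0,1\}^R$ that differ only at $i$ and have $F(b)=1$ and $F(b')=-1$. Take any $\pm1$-valued function of $x_S$. Substituting $x_R=b$ or $x_R=b'$ gives the same function $v$ of at most $k$ variables outside $R$. By (2), the fraction of errors is at least
$$\hat E[1_{X_R=b}1_{v(X)=-1}]+\hat E[1_{X_R=b'}1_{v(X)=1}]\ge\beta-2\tau\ge3\beta/4.$$

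By (3), supersets of $R$ therefore score within $\rho_0\beta/32$ of $\rho$, while all other sets score below $\rho-\rho_0\beta$. Exactly the supersets of $R$ in $\mathcal S$ pass the final test, and the smallest of them is $R$.

By (2) with $u=1$, each pattern $b$ has frequency at least $\beta-\tau$. Since $\rho(\beta-\tau)>\alpha/4$, inequality (1) gives the stated signs.

*Running time.* Each set $S$ causes at most $2^k|\Theta|N=\alpha^{-O(1)}$ searches, and each search adds at most $d$ sets. Hence $|\mathcal S|=\alpha^{-O(k)}$. We store $g$ by its values on the examples, so a search takes time $O(d(n+1)^dm)$. ■

**LEMMA 2.** *In the setting of Theorem 2, assume (1) and (2). If $S\in\mathcal S$ is a proper subset of $R$, then Algorithm 1 adds $S\cup\{i\}$ to $\mathcal S$ for some $i\in R\setminus S$.*

PROOF. Consider a run in which $f$ is not constant on $x_S=a$ and $|\theta-\rho|\le\alpha/4$. Put
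$$c^*(T)=\hat E[1_{X_S=a}(\theta F-g)\chi_T],\qquad\Phi=\hat E[1_{X_S=a}(\theta F-g)^2].$$
By (1), $|c(T)-c^*(T)|\le\alpha/2$. Truncation cannot increase the distance to $\theta F$, so every update decreases $\Phi$ by at least
$$\alpha\,\mathrm{sign}(c(T))\,c^*(T)-\alpha^2/4\ge\alpha^2/4.$$
Initially $\Phi\le1$. There are therefore fewer than $N$ updates, and the run ends with the answer "none". For the final $g$,
$$|c^*(T)|\le2\tau\quad\text{for all }T\subseteq[n]\setminus S\text{ with }|T|\le d.\tag{4}$$

Suppose that no set returned in this run meets $R\setminus S$. Then $g$ depends only on variables outside $R$.

Let $p$ weakly represent the restriction of $f$ to $x_S=a$, with degree at most $d$ in the variables $R\setminus S$. Scale it so that $\max|p|=1$. By Parseval's identity and the Cauchy–Schwarz inequality, its coefficients in the basis $\chi_T$ have absolute sum at most $2^{k/2}\le1/\beta$. On the subcube we have $p=|p|F$, so (4) gives
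$$\hat E\big[1_{X_S=a}\,|p|\,(\theta-Fg)\big]=\hat E\big[1_{X_S=a}(\theta F-g)\,p\big]\le2\tau/\beta.\tag{5}$$
Every term on the left is non-negative, because $|g|\le\theta$.

Choose $b\in\{0,1\}^R$ extending $a$ with $|p(b)|=1$. Put $\sigma=F(b)$ and $u=\theta-\sigma g\in\mathcal U$. Keeping only the terms of (5) with $X_R=b$ and applying (2), we obtain
$$\hat E[u]\le\frac{2\tau/\beta+\tau}{\beta}\le\frac{3\tau}{\beta^2}=\frac38\rho_0\beta .$$

Since the restriction is not constant, some pattern $b'$ extending $a$ has $F(b')=-\sigma$. Its frequency is at least $\beta-\tau\ge3\beta/4$. Using $u\ge0$ and $\theta\ge3\rho_0/4$, we find
$$\sigma c^*(\emptyset)=\hat E\big[1_{X_S=a}\,(u-2\theta\,1_{F=-\sigma})\big]\le\frac38\rho_0\beta-\frac98\rho_0\beta<-2\tau .$$
This contradicts (4). ■

*Accelerating the search:* Theorem 2 permits a gap between $\alpha$ and $\tau$. We exploit it with the technique of amplifying and aggregating correlations due to Valiant (2015) and Karppa *et al.* (2018). We also use the fact that two $M\times M$ matrices can be multiplied in $O(M^{2.376})$ operations (Coppersmith and Winograd, 1990).

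**THEOREM 3.** *Fix $k$, $\beta$ and $\rho_0$. Under (A1) and (A2), a randomized algorithm recovers a monotone $f$ with at most $k$ relevant variables from $O(\log n)$ examples, with probability at least $1-n^{-2}$, in time $O(n^{2.4\lceil k/9\rceil})$.*

PROOF. Apply Theorem 2 with $d=3\lceil k/9\rceil$, $\alpha=2(\tau/2)^{100}$ and $\delta=n^{-2}/2$. The number of searches is bounded by a constant. We may assume that $n$ is large, since otherwise we can compute every $c(T)$.

Let $\mathcal A$ be the family of subsets of $[n]\setminus S$ of size at most $d/3$, and let $M=|\mathcal A|=\Theta(n^{d/3})$. The sets to be searched are the symmetric differences $A\triangle B\triangle D$ with $A,B,D\in\mathcal A$. Put
$$r_t=\tfrac12\,1_{X^{(t)}_S=a}\big(Y^{(t)}-g(X^{(t)})\big)\in[-1,1].$$
Let $q$ be the least integer with $(\alpha/2)^q\le M^{-0.51}$. Then $q=O(\log M)$ and $(\tau/2)^q\ge(\tau/2)M^{-0.0051}$.

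Draw $J=\lceil8M^{1.02}\ln M\rceil$ independent uniform tuples from $[m]^q$. Let $r^{[j]}$ and $\chi_A^{[j]}$ be the products of $r_t$ and of $\chi_A(X^{(t)})$ over the entries $t$ of the $j$-th tuple. Given the examples, the average
$$\gamma(A,B,D)=\frac1J\sum_{j=1}^Jr^{[j]}\chi_A^{[j]}\chi_B^{[j]}\chi_D^{[j]}$$
has expectation $(c(A\triangle B\triangle D)/2)^q$. With probability at least $1-2/M$, all $M^3$ averages lie within $M^{-0.51}$ of their expectations. Assume this event.

Draw independent uniform signs $\varepsilon_D$, and define
$$Z(A,B)=\sum_D\varepsilon_D\,\gamma(A,B,D)=\frac1J\sum_{j=1}^J\chi_A^{[j]}\Big(r^{[j]}\sum_D\varepsilon_D\chi_D^{[j]}\Big)\chi_B^{[j]} .$$
The matrix $Z$ is the product of an $M\times J$ and a $J\times M$ matrix. Up to logarithmic factors, forming these matrices costs $M^{2.02}$, and multiplying them in square blocks costs $M^{2.396}$.

Call $(A,B)$ *quiet* if $|c(A\triangle B\triangle D)|<\alpha$ for every $D$. For a quiet pair, all $|\gamma(A,B,D)|\le2M^{-0.51}$, and so
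$$P\big[|Z(A,B)|\ge M^{-0.008}\big]\le2\exp(-M^{0.004}/8)=o(M^{-2}).$$

Now suppose that $|c(A\triangle B\triangle D)|\ge\tau$ for some triple. Whatever the other signs are, at least one of the two values of $\varepsilon_D$ gives
$$|Z(A,B)|\ge|\gamma(A,B,D)|\ge(\tau/2)M^{-0.0051}-M^{-0.51}>M^{-0.008}.$$
With probability at least $1/2-o(1)$, a pair maximizing $|Z|$ is therefore not quiet. Computing $c(A\triangle B\triangle D)$ for this pair and all $D$ then produces a valid answer in time $O(Mm)$.

We repeat the procedure $O(\log n)$ times and answer "none" if no valid set is found. Each search then fails with probability at most $n^{-3}$ and takes time $O(M^{2.4})$. ■

*Inferring a network from one trajectory:* consider the synchronous dynamics
$$X_i^{(t+1)}=f_i(X^{(t)})\oplus\xi_i^{(t+1)},\qquad i=1,\dots,n,$$
started from an arbitrary fixed state $X^{(0)}$. The perturbations $\xi_i^{(t)}$ are independent and equal $1$ with unknown probabilities $\eta_i$. The states are observed exactly.

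**COROLLARY 1.** *Fix $k$ and $0<\eta\le1/4$. Suppose that every $f_i$ is monotone with at most $k$ relevant variables, and that $\eta\le\eta_i\le1/2-\eta$ for all $i$. Then all dependencies and all functions of the network can be recovered from one trajectory of length $O(\log n)$, with probability at least $1-1/n$. This can be done in time*
$$O(n^{w(k)+1}\log n)\le O(n^{\lceil k/3\rceil+1}\log n),$$
*and also in time $O(n^{2.4\lceil k/9\rceil+1})$.*

PROOF. For node $i$, take $Y^{(t)}=2X_i^{(t+1)}-1$. Given the past, the coordinates of $X^{(t)}$ are independent, and each takes either value with probability at least $\eta$. Thus (A1) holds with $\beta=\eta^k$. The outputs $Y^{(1)},\dots,Y^{(t-1)}$ are functions of $X^{(1)},\dots,X^{(t)}$, so (A2) holds with $\rho=1-2\eta_i\ge2\eta$. Apply Theorem 2 with $\delta=n^{-2}$, or Theorem 3, to every node. ■

The corollary places no restriction on feedback loops, out-degrees or mixing times.

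## 3 RESULTS ON THE REQUIRED ORDER

*Positive distributions:* the weak degree determines exactly which order the criterion needs.

**THEOREM 4.**

*(a) For $n\ge k$, the number $w(k)$ is the least $d$ for which the equivalence in Theorem 1 holds for all monotone functions with at most $k$ relevant variables and all positive distributions.*

*(b) We have $w(k)=1$ for $1\le k\le4$, $w(k)=2$ for $k=5,6$, and $w(k)=3$ for $7\le k\le10$.*

*(c) For all sufficiently large $k$, we have $k/7<w(k)\le\lceil k/3\rceil$.*

PROOF. (a) We use linear programming duality, as do Aspnes *et al.* (1994). Stiemke's theorem states that if a subspace of a real coordinate space contains no non-zero non-negative vector, then some strictly positive vector is orthogonal to it (Stiemke, 1915).

Let $d<w(k)$, and take a monotone $f$ of at most $k$ variables with weak degree greater than $d$. Applied to the subspace $\{Fp:\deg p\le d\}$, the theorem gives a positive distribution with $E[F\chi_T]=0$ for all $|T|\le d$, including $T=\emptyset$. Add independent uniform variables to reach $n$ variables. Then $\emptyset$ is $d$-sufficient, although $f$ is not constant. Together with Theorem 1, this proves (a).

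(b) Lemma 1 gives the upper bounds, and non-constant functions have weak degree at least $1$. It remains to show that $w(5)\ge2$ and $w(7)\ge3$. We identify points with their sets of ones.

*Five variables.* Let $f=x_1x_2\vee x_3x_4\vee x_1x_5$, and suppose that $p=\sum_{i=1}^5c_ix_i-c_0$ satisfies $pF\ge0$. Linearity gives
$$p(\{1,2\})+p(\{3,4\})=p(\{1,3\})+p(\{2,4\})=p(\{1,4\})+p(\{2,3\}).$$
The first two values are non-negative and the other four are non-positive. All six therefore vanish, and $c_1=\dots=c_4=c_0/2$. The points $\{2,4,5\}$, $\{1,5\}$ and $\emptyset$ now give $0\ge c_5\ge c_0/2\ge0$. Hence $p=0$.

*Seven variables.* Let $f=1$ exactly on the sets that contain a line of the Fano plane. Suppose that $\deg p\le2$ and $pF\ge0$. Every point lies on three lines and every pair on one. Consequently, $p$ has the same mean on the seven lines as on all triples, and hence as on the other 28 triples. The sign condition forces $p=0$ on level 3.

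On level 4, the zeros of $f$ are exactly the complements of the lines, so the same argument gives $p=0$ there. By (6) below, the mean of $p$ on level $j$ is a polynomial of degree at most two in $j$. It must be $c(j-3)(j-4)$, and the signs at $j=0$ and $j=7$ force $c=0$. On every level other than 3 and 4, $f$ is constant. There $p$ has one sign and mean zero, so $p=0$.

(c) Since $w$ is non-decreasing, it suffices to show $w(7d)>d$ for large $d$. Let $k=7d$. We construct an antichain consisting of two disjoint sets, each of which determines every polynomial of degree at most $d$.

*Choosing the levels.* Let $\ell_0=\lfloor k/2\rfloor$, and let $\ell_1,\dots,\ell_d$ be the first $d$ terms of
$$\ell_0+1,\ \ell_0-1,\ \ell_0+2,\ \ell_0-2,\ \dots$$
All these levels lie in $[3d,4d]$. For each $r$, the levels $\ell_0,\dots,\ell_r$ form an interval with endpoint $\ell_r$.

*Choosing the points.* Let $V_r$ be the space of functions on level $\ell_r$ given by polynomials of degree at most $d-r$. Then $\dim V_r\le(d+1)\binom{7d}{d-r}$. For $r=d,d-1,\dots,0$, we choose sets $B_r$ and $B_r'$ on level $\ell_r$, each of size $\dim V_r$, such that only the zero function of $V_r$ vanishes on $B_r$, and likewise for $B_r'$. All chosen points are to be distinct and pairwise incomparable.

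We build these sets one point at a time. While some non-zero $v\in V_r$ vanishes on the set under construction, we add a point at which $v\ne0$. This lowers the dimension of the vanishing subspace by one. By Lemma 4 below and $|\ell_r-\ell_0|\le r$, the number of points with $v\neq0$ is at least
$$\binom{5d+2r}{\ell_r-d+r}\ge\binom{5d}{\lfloor5d/2\rfloor}\ge\frac{32^d}{5d+1}.$$

A point already chosen lies on a level $\ell_s$ with $s\ge r$. It has at most $4d$ ones and at most $4d$ zeros, and $|\ell_s-\ell_r|\le s\le d$. It is therefore equal or comparable to at most $\binom{4d}{s}$ points of level $\ell_r$. The total number of excluded points is at most
$$2(d+1)\sum_{s=0}^d\binom{7d}{d-s}\binom{4d}{s}=2(d+1)\binom{11d}{d}\le2(d+1)(11e)^d .$$
Since $11e<30$, an admissible point always exists when $d$ is large.

*Defining the function.* Put $B=\bigcup_rB_r$ and $B'=\bigcup_rB'_r$. Suppose that a polynomial $p$ of degree at most $d$ vanishes on $B$. Then it vanishes on level $\ell_0$. If it vanishes on levels $\ell_0,\dots,\ell_{r-1}$, then its restriction to level $\ell_r$ lies in $V_r$ by Lemma 3 below, and is therefore zero. Thus $p$ vanishes on $d+1$ consecutive levels, and $p=0$ by Lemma 3. The same holds for $B'$.

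It follows that, on polynomials of degree at most $d$, evaluation at any point of either set is a linear combination of evaluations on the other set. Consider the space of vectors $h\in\mathbb R^{B\cup B'}$ with
$$\sum_{x\in B\cup B'}h(x)p(x)=0\quad\text{whenever }\deg p\le d.$$
This space lies in no coordinate hyperplane, so it contains a vector $h$ without zero entries.

Let $f(z)=1$ exactly when $z\ge x$ for some $x$ with $h(x)>0$. This function is monotone. Because $B\cup B'$ is an antichain, $F$ has the sign of $h$ on it. If $\deg p\le d$ and $pF\ge0$, then every term of the displayed sum is non-negative, and hence zero. So $p$ vanishes on $B$, and $p=0$. The weak degree of $f$ therefore exceeds $d$. ■

The next lemma is a form of the symmetrization argument of Minsky and Papert (1969).

**LEMMA 3.** *Let $p$ have degree at most $d$ on $\{0,1\}^k$. Let $d<\ell<k-d$ and $r\le d$. If $p$ vanishes on the $r$ levels directly below $\ell$, or on the $r$ levels directly above, then on level $\ell$ it agrees with a polynomial of degree at most $d-r$. If $p$ vanishes on $d+1$ consecutive levels, then it vanishes everywhere.*

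PROOF. Write $p$ in multilinear form, with homogeneous parts $p_0,\dots,p_d$. For $|x|>d$, the mean of $p$ over the points $z\le x$ of level $j$ is
$$\varphi_x(j)=\sum_{i=0}^dp_i(x)\binom ji\Big/\binom{|x|}i .\tag{6}$$
This is a polynomial of degree at most $d$ in $j$, and $\varphi_x(|x|)=p(x)$. On a fixed level, $x\mapsto\varphi_x(j)$ has degree at most $j$.

Let $|x|=\ell$, and suppose that $p$ vanishes on the $r$ levels below. Interpolate $\varphi_x$ at the $d+1$ distinct nodes $0,\dots,d-r$ and $\ell-r,\dots,\ell-1$. This expresses $p(x)$ as a linear combination of $\varphi_x(0),\dots,\varphi_x(d-r)$ with coefficients independent of $x$, as required.

If $x$ lies above $d+1$ levels on which $p$ vanishes, then $\varphi_x$ has $d+1$ roots, so $p(x)=0$. The remaining cases of both assertions follow by complementing all variables. ■

**LEMMA 4** (Amireddy *et al.*, 2025)**.** *Let $D\le\min(\ell,k-\ell)$. A polynomial of degree at most $D$ that is not identically zero on level $\ell$ of $\{0,1\}^k$ is non-zero at no fewer than $\binom{k-2D}{\ell-D}$ points of that level.*

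PROOF. We recall the short induction on $D$. The claim is clear if $p$ is constant on the level. Otherwise, exchanging some two coordinates, say the last two, changes its value at some point of the level. Then $p(z,1,0)-p(z,0,1)$ has degree at most $D-1$ and is not identically zero on level $\ell-1$ of $\{0,1\}^{k-2}$. Each $z$ at which this difference is non-zero extends to a point at which $p\ne0$. The induction hypothesis gives the bound. ■

*Distributions with impossible states:* without positivity, the relevant variables need not be identifiable, since two variables may always coincide. Correlations still decide whether a set predicts the output, and the required order can be given for every $k$.

**THEOREM 5.** *Let $k\ge2$ and $d=\lfloor k/2\rfloor$. Let $f$ be monotone with at most $k$ relevant variables, and let $X$ have any distribution. Then $S$ is $d$-sufficient if and only if $f(X)$ is almost surely a function of $X_S$. For $n\ge k$, no smaller $d$ has this property.*

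PROOF. Consider a non-decreasing function $f$ of at most $k$ variables. Let $P$ be the sum of $\prod_{i\in A}x_i$ over all sets $A$ of size at most $d$ such that setting $A$ to one forces $f=1$. Let $Q$ be the sum of $\prod_{i\in B}(1-x_i)$ over all sets $B$ of size at most $d$ such that setting $B$ to zero forces $f=0$. Put
$$p(x)=|x|-d-\tfrac12+(k+1)\big(P(x)-Q(x)\big).$$
If $f(x)=1$, then $Q(x)=0$, and either $|x|>d$ or $P(x)\ge1$. If $f(x)=0$, then $P(x)=0$, and either $|x|\le d$ or $x$ has at most $d$ zeros, in which case $Q(x)\ge1$. Hence $pF>0$ everywhere.

After complementing variables, such a polynomial exists for every restriction of the given function. The computation in Theorem 1 then gives a positive covariance whenever $0<E[f(X)\mid X_S=a]<1$. The converse is immediate.

For optimality, let $(X_{2j-1},X_{2j})=(U_j,1-U_j)$ for independent uniform bits $U_1,\dots,U_d$, and fix all other variables. The possible patterns of the first $2d$ variables form an antichain, so the parity of the $U_j$ extends to a monotone function of these variables. This parity is uncorrelated with every product of fewer than $d$ variables. ■

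## 4 DISCUSSION

Dependence raises the required order of correlation, but only to at most $\lceil k/3\rceil$. Without monotonicity, order $k$ is needed even for independent variables, as the parity function shows. Table 1 compares the resulting running times. For in-degree at most four, we retain the quadratic dependence on $n$ of Maucher *et al.* (2011), now with a guarantee for a single perturbed trajectory.

**Table 1.** Dependence of the running time for the whole network on $n$, under the assumptions of Corollary 1 and omitting logarithmic factors

| Maximum in-degree | Exhaustive search | Corollary 1 |
|---|---|---|
| 3 | $n^4$ | $n^2$ |
| 4 | $n^5$ | $n^2$ |
| 6 | $n^7$ | $n^3$ |
| 10 | $n^{11}$ | $n^4$ |
| $k$ | $n^{k+1}$ | $n^{\min(\lceil k/3\rceil,\;2.4\lceil k/9\rceil)+1}$ |

Two questions remain open. The asymptotic behavior of $w(k)/k$ is located only between $1/7$ and $1/3$. Moreover, Theorem 4 is a lower bound for the correlation criterion, and it does not exclude faster algorithms of a different kind.

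The analysis is theoretical, and we report no experiments. The constants in Theorem 2 are large, and Theorem 3 is of asymptotic interest. When the variables are known to be independent, the original correlation test remains preferable. Our noise model covers flipped outputs and perturbations of the true network state. It does not cover errors in measuring the inputs.

## 5 CONCLUSION

Under every positive distribution, conditional correlations of order at most $\lceil k/3\rceil$ characterize the relevant variables of a monotone function with at most $k$ inputs. This order is optimal up to a constant factor. For fixed in-degree and perturbation rates bounded away from $0$ and $1/2$, the criterion leads to exact reconstruction of a monotone network, with high probability, from one exactly observed trajectory of logarithmic length in time $n^{0.27k+O(1)}$.

## REFERENCES

Akutsu,T. *et al.* (1999) Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. *Pac. Symp. Biocomput.*, **4**, 17–28.

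Amireddy,P. *et al.* (2025) Low degree local correction over the Boolean cube. In *Proceedings of SODA 2025*. arXiv:2411.07374.

Aspnes,J. *et al.* (1994) The expressive power of voting polynomials. *Combinatorica*, **14**, 135–148.

Azuma,K. (1967) Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, **19**, 357–367.

Bresler,G. (2015) Efficiently learning Ising models on arbitrary graphs. In *Proceedings of STOC 2015*.

Chandrasekaran,G. and Klivans,A. (2025) Learning juntas under Markov random fields. arXiv:2506.00764.

Chandrasekaran,G. *et al.* (2026) Low-degree learning from localization schemes. arXiv:2604.06109.

Coppersmith,D. and Winograd,S. (1990) Matrix multiplication via arithmetic progressions. *J. Symb. Comput.*, **9**, 251–280.

Cornacchia,E. *et al.* (2026) The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237.

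Feldman,V. (2012) Learning DNF expressions from Fourier spectrum. In *Proceedings of COLT 2012*.

Gaitonde,J. *et al.* (2024) Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

Hamilton,L. *et al.* (2017) Information theoretic properties of Markov random fields, and their algorithmic applications. In *Advances in Neural Information Processing Systems 30*.

Karppa,M. *et al.* (2018) A faster subquadratic algorithm for finding outlier correlations. *ACM Trans. Algorithms*, **14**, 31.

Katselis,D. *et al.* (2016) Mixing times and structural inference for Bernoulli autoregressive processes. arXiv:1612.06061.

Kauffman,S. (1969) Metabolic stability and epigenesis in randomly constructed genetic nets. *J. Theor. Biol.*, **22**, 437–467.

Lähdesmäki,H. *et al.* (2003) On learning gene regulatory networks under the Boolean network model. *Mach. Learn.*, **52**, 147–167.

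Maucher,M. *et al.* (2011) Inferring Boolean network structure via correlation. *Bioinformatics*, **27**, 1529–1536.

Maucher,M. *et al.* (2014) Inferring Boolean functions via higher-order correlations. *Comput. Stat.*, **29**, 97–115.

Minsky,M. and Papert,S. (1969) *Perceptrons*. MIT Press, Cambridge, MA.

Mossel,E. *et al.* (2003) Learning juntas. In *Proceedings of STOC 2003*, pp. 206–212.

Schober,S. *et al.* (2011) Detecting controlling nodes of Boolean regulatory networks. *EURASIP J. Bioinform. Syst. Biol.*, **2011**, 6.

Stiemke,E. (1915) Über positive Lösungen homogener linearer Gleichungen. *Math. Ann.*, **76**, 340–342.

Trevisan,L. *et al.* (2009) Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of CCC 2009*.

Valiant,G. (2015) Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, **62**, 13.
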